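# Equilibrium Rates in Fading MIMO Interference Systems to Within a Constant Gap: The Limits of Stream Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the game in which each of $L$ interfering MIMO links maximizes its own mutual information, treating interference as noise, possibly under stream control by rank limits or selection matrices. We assume independent fading with bounded densities, and selection matrices cut from bases that are fixed or computed from noisy channel estimates. We show that the rates at *every* Nash equilibrium are approximated by an explicit function of the stream powers. For Rayleigh fading, fixed bases and at most $N$ antennas per node, the error averaged over the links is $O(N^4+N^3\log L)$ bits in expectation, whatever the signal and interference strengths. Up to a gap of this order, stream control supports the same rates as transmission without channel knowledge, and the best stream limits can be found from the path losses alone.

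On almost every fully connected channel with $N_t$ transmit and $N_r$ receive antennas, the best equilibrium with fixed bases has exactly $\min\{N_r,LN_t\}$ degrees of freedom. Centralized beamforming is known to attain at least $\min\{L,N_t+N_r-1\}$. The upper bound extends, with a rule-dependent constant, to the steady states of every memoryless semialgebraic rule driven by the whitened direct channels. Selection matrices computed from exact channel knowledge are not covered.

**Index Terms**—MIMO systems, Nash equilibrium, stream control, iterative water-filling, interference alignment, degrees of freedom.

## I. INTRODUCTION

Antenna arrays allow several wireless links to share one frequency band. A receiver can suppress a few interfering streams, and a transmitter can steer its streams toward the directions in which its receiver is least disturbed. When every transmitter steers in this way, the links play a game. Its Nash equilibria are the steady states of iterative water-filling [2], [3]. Conditions for uniqueness and convergence have been studied in detail [1], [6].

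An equilibrium can have much less total mutual information than a centralized design [4], [5]. Demirkol and Ingram [4] proposed to reduce the loss by limiting the rank of each covariance matrix. Arslan, Demirkol and Song [1] replaced rank limits by selection matrices, which keep the game concave, and let the links negotiate their numbers of streams. Both papers evaluate the improvement by simulation. They leave open what rates the equilibria deliver, and how much of the loss stream control can recover.

At high signal-to-noise ratio the answer depends on interference alignment [7]. If selfish adaptation made interfering streams overlap, even approximately, more streams would fit into the network. This is hard to exclude, because each equilibrium covariance matrix depends on all the channel matrices through a fixed-point equation. That equation may have many solutions, and it can become arbitrarily sensitive as the powers grow.

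In this paper, we show that under independent fading with bounded densities such overlap is worth only a bounded number of bits. Suppose that link $k$ has signal-to-noise ratio $\rho_k$ and stream powers $\lambda_{k,1}\ge\lambda_{k,2}\ge\cdots$. Let $p_{k,1}\ge p_{k,2}\ge\cdots$ be the powers, after path loss, of the streams that interfere with it. At every equilibrium, its rate is approximately

$$
\sum_i\log\left(1+\frac{\rho_k\lambda_{k,i}}{1+p_{k,N_r+1-i}}\right).
$$

Our bound on the error does not depend on the path losses, and its average over the links grows only logarithmically with the size of the network. It holds simultaneously for all stream limits and all equilibria. Neither weak interference nor uniqueness is assumed. From it we obtain the best total mutual information under stream control to within a constant gap, and its exact degrees of freedom in fully connected networks.

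The result has two limitations. First, the constants are large, so the formula is informative mainly at high power. Second, the selection matrices must leave some uncertainty about the channel. The heuristic of [1] is covered when it is run on channel estimates with any fixed positive error variance, but not when it is run on the exact channel. Some restriction of this kind is necessary, since exactly aligned beams can themselves serve as selection matrices. The links' best responses always use the exact channel.

The closest earlier work is as follows. With one receive antenna, the equilibrium beams do not depend on the interference, and the rates are known to saturate [10]. Gomadam, Cadambe and Jafar [8] observed that the alignment solution for three two-antenna links is not an equilibrium. Guillaud [9] compared alignment with the water-filling game numerically, and Ho and Gesbert [11] added an altruistic term to the best response in order to reach alignment. The choice of the number of streams without transmitter channel knowledge is studied in [12], [13]. We know of no earlier characterization of all equilibria that is uniform in the path losses.

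Our proof borrows several ideas. Dimension counting was applied to exact alignment in [14], [15]. Parametrizing the graph of an equilibrium correspondence goes back to Kohlberg and Mertens [16]. Bounding the probability of ill-conditioning by the volume of a tube is the method of Demmel [17], and our tube estimate is a form of Vitushkin's grid argument [18]. The new step shows that a nearly aligned equilibrium forces the *channel* to lie near a set of lower dimension, at a distance that does not depend on the powers.

Section II gives the model, and Section III defines the game with stream control. Section IV states the main theorem, which Section V applies to equilibrium efficiency. Section VI treats rules other than best response, and Section VII concludes. The longer proofs are in the appendices.

## II. SYSTEM MODEL

There are $L\ge2$ links, each with $N_t$ transmit and $N_r$ receive antennas. Put $N:=\max\{N_t,N_r\}$. As in [1], receiver $k$ observes

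$$
\mathbf y_k=\sqrt{\rho_k}\,\mathbf H_{k,k}\mathbf x_k+\sum_{l\ne k}\sqrt{\eta_{k,l}}\,\mathbf H_{k,l}\mathbf x_l+\mathbf n_k ,
$$

where $\mathbf n_k$ is complex Gaussian noise with identity covariance. The *gains* $\rho_k>0$ and $\eta_{k,l}\ge0$ are arbitrary deterministic numbers. The input $\mathbf x_k$ is Gaussian with covariance $\mathbf Q_k$, where $\operatorname{trace}\mathbf Q_k\le1$. Interference is treated as noise, so link $k$ has mutual information

$$
U_k(\mathbf Q)=\log\det\big(\mathbf I+\rho_k\mathbf H_{k,k}^\dagger\mathbf R_k^{-1}\mathbf H_{k,k}\mathbf Q_k\big),\qquad
\mathbf R_k=\mathbf I+\sum_{l\ne k}\eta_{k,l}\mathbf H_{k,l}\mathbf Q_l\mathbf H_{k,l}^\dagger. \tag{1}
$$

Logarithms are to base 2, $x^+:=\max\{x,0\}$, and $\|\cdot\|$ is the Frobenius norm.

Each transmitter has a unitary $N_t\times N_t$ matrix $\mathbf B_k$, called its *basis*, from which its selection matrix is cut. The channel $\mathbf H=\{\mathbf H_{k,l}\}$ is drawn once, and the game is played on the realization.

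*Assumption 2.1:* Conditionally on the bases, the real and imaginary parts of all entries of $\mathbf H$ are independent, and each has a density bounded by a constant $\kappa\ge1$. Every entry $h$ satisfies $\mathbb E|h|^2\le1$.

*Example 2.1:* Rayleigh fading, with independent $\mathcal{CN}(0,1)$ entries, satisfies the assumption with $\kappa=1$ when the bases are fixed. More generally, let $\mathbf H=\sqrt{1-\theta^2}\,\hat{\mathbf H}+\theta\mathbf Z$, where $\hat{\mathbf H}$ and $\mathbf Z$ are independent Rayleigh channels and $0<\theta\le1$. The bases may then be any measurable functions of the whole estimate $\hat{\mathbf H}$, and the assumption holds with $\kappa=1/\theta$. For instance, they may consist of the eigenvectors at an equilibrium computed on $\hat{\mathbf H}$, following the heuristic of [1].

## III. A MULTI-LINK GAME WITH STREAM CONTROL

A *control* is a pair $(n,r)$ of integer vectors with $1\le n_k\le N_t$ and $0\le r_k\le n_k$. The selection matrix $\mathbf W_k$ consists of the first $n_k$ columns of $\mathbf B_k$. Link $k$ chooses

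$$
\mathbf Q_k=\mathbf W_k\mathbf S_k\mathbf W_k^\dagger,\qquad \mathbf S_k\succeq0,\quad \operatorname{trace}\mathbf S_k\le1,\quad \operatorname{rank}\mathbf S_k\le r_k .
$$

An *equilibrium* is a profile in which each $\mathbf Q_k$ maximizes $U_k$ over this set, given the other links' choices.

The case $n_k=r_k=N_t$ is the game without stream control. The case $n_k=N_t$ gives the rank limits of [4], and the case $n_k=r_k$ gives the selection matrices of [1]. A link with $r_k=0$ is silent. The control may be chosen with full knowledge of $\mathbf H$.

Define

$$
\mathbf F_{k,l}:=\mathbf H_{k,l}\mathbf W_l,\qquad \mathbf A_k:=\rho_k\mathbf F_{k,k}^\dagger\mathbf R_k^{-1}\mathbf F_{k,k},\qquad s_k:=\min\{n_k,N_r\}.
$$

Almost surely $\mathbf F_{k,k}$ has rank $s_k$ for every $k$ and every control. Then $\mathbf A_k$ has $s_k$ positive eigenvalues $a_{k,1}\ge\dots\ge a_{k,s_k}$, which we call the *mode gains*. The next statement is the water-filling solution [2], with a rank limit and with ties allowed.

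*Proposition 3.1:* Let $\mathbf F_{k,k}$ have rank $s_k$. The best responses of link $k$ are the matrices $\mathbf S_k=\sum_{i\le s_k}\lambda_{k,i}\mathbf v_{k,i}\mathbf v_{k,i}^\dagger$ in which the $\mathbf v_{k,i}$ are orthonormal, $\mathbf A_k\mathbf v_{k,i}=a_{k,i}\mathbf v_{k,i}$, and

$$
\lambda_{k,i}=(\mu_k-1/a_{k,i})^+\ \text{ for } i\le r_k,\qquad \lambda_{k,i}=0\ \text{ for } i>r_k. \tag{2}
$$

When $r_k\ge1$, the level $\mu_k$ makes the powers sum to one. At a best response, $U_k=\sum_i\log(1+\lambda_{k,i}a_{k,i})$.

*Proof:* We drop the index $k$. A maximizer $\mathbf S$ exists by compactness. The feasible set is invariant under unitary conjugation. Differentiating along such conjugations shows that $\mathbf S$ commutes with $\mathbf M=(\mathbf I+\mathbf{AS})^{-1}\mathbf A$. Since $\mathbf{MS}=\mathbf I-(\mathbf I+\mathbf{AS})^{-1}$ and $\mathbf{SM}=\mathbf I-(\mathbf I+\mathbf{SA})^{-1}$, we get $\mathbf{AS}=\mathbf{SA}$.

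In a common eigenbasis the problem is scalar. Moving all the power of one mode to an unused mode of larger gain increases the utility. So, after reordering tied modes, the used modes are among the first $\min\{r,s\}$, and on these the unique optimal allocation is (2). Conversely, all matrices of the stated form have the same utility. ∎

If $r_k\in\{0,n_k\}$ for every $k$, the game is concave, and an equilibrium exists [1], [19]. It was noted in [1] that this argument does not apply to rank limits. Existence can indeed fail there.

*Example 3.1:* Take $L=3$, $N_t=N_r=n_k=2$, $r_k=1$, and any positive gains. With indices modulo 3, let $\mathbf H_{k,k}=\mathbf H_{k,k+1}=\mathbf I$ and $\mathbf H_{k,k+2}=\mathbf 0$. The best beam of link $k$ is orthogonal to the beam of link $k+1$. An equilibrium would therefore give three pairwise orthogonal unit vectors in $\mathbb C^2$, which is impossible. By compactness and continuity, the channels that admit an equilibrium form a closed set. Hence, under Rayleigh fading, this game has no equilibrium with positive probability.

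## IV. THE RATES AT EQUILIBRIUM

For a profile $\mathbf Q$, let $\lambda_{l,1}\ge\lambda_{l,2}\ge\cdots$ be the eigenvalues of $\mathbf Q_l$. Arrange the numbers $\eta_{k,l}\lambda_{l,i}$, over all $l\ne k$ and all $i$, in decreasing order as $p_{k,1}\ge p_{k,2}\ge\cdots$, and pad the list with zeros. Define

$$
\bar a_{k,i}:=\frac{\rho_k}{1+p_{k,N_r+1-i}},\qquad
\bar U_k(\mathbf Q):=\sum_{i=1}^{\min\{N_t,N_r\}}\log(1+\lambda_{k,i}\bar a_{k,i}). \tag{3}
$$

These quantities describe a receiver whose $i$-th mode suppresses the $N_r-i$ strongest interfering streams and is limited by the next one. They involve no beam directions.

We measure the accuracy of (3) by

$$
D_k:=\max_{i\le s_k}\left|\log\frac{a_{k,i}}{\bar a_{k,i}}\right|,\qquad
\Gamma:=\sup\ \frac1L\sum_{k=1}^L D_k .
$$

The supremum is over all controls and all their equilibria on the realized channel. By Proposition 3.1, every equilibrium under every control satisfies

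$$
\frac1L\sum_{k=1}^L\big|U_k(\mathbf Q)-\bar U_k(\mathbf Q)\big|\le N\Gamma . \tag{4}
$$

***Theorem 4.1:*** There is an absolute constant $C$ such that, under Assumption 2.1, for all gains and all $t\ge0$,

$$
\Pr\big\{\Gamma>C\,(N^3+N^2\log L+\log\kappa+t)\big\}\le2^{-t}.
$$

In particular, $\mathbb E\,\Gamma=O(N^3+N^2\log L+\log\kappa)$, uniformly in the gains.

*Proof:* See Appendix I.

The theorem rests on a loss of information. Let the columns of $\mathbf X$ be the strongest interfering signals at a receiver. The game depends on them only through $\mathbf X\mathbf X^\dagger$, so it does not see the phase of any one singular component of $\mathbf X$. If the signals are nearly aligned, one component can be deleted by a small change of the channel. The altered channel is determined without the unseen phase, and so it lies in a set of lower dimension. A random channel is unlikely to be close to such a set.

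No bound of this kind holds for all channels.

*Example 4.1:* Take $L\ge3$, $N_t=N_r=2$, no stream control, and all gains equal to $P$. Let $\mathbf H_{k,l}=\mathbf I$ for $l\ne k$, and let $\mathbf H_{k,k}$ exchange the two coordinates. At the profile $\mathbf Q_k=\operatorname{diag}\{1,0\}$, the mode gains are $P$ and $P/(1+(L-1)P)$, and (2) shows that this profile is an equilibrium. All interference is aligned, and $U_k=\log(1+P)$, whereas $\bar U_k\le1$.

## V. EFFICIENCY OF STREAM CONTROL

We now remove the equilibrium powers from the formula. Let $\Sigma:=\{0,\dots,\min\{N_t,N_r\}\}$. For $r\in\Sigma^L$, form the list that contains $r_l$ copies of $\eta_{k,l}$ for each $l\ne k$. Sort it as $\pi_{k,1}(r)\ge\pi_{k,2}(r)\ge\cdots$ and pad it with zeros. Put

$$
\beta_k(r):=\sum_{i=1}^{r_k}\log\left(1+\frac{\rho_k}{1+\pi_{k,N_r+1-i}(r)}\right),\qquad
\beta^*:=\max_{r\in\Sigma^L}\sum_k\beta_k(r).
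$$

We call $\beta_k(r)$ the *blind rate*. It depends only on the gains and on $r$. Let $V^*$ be the largest total mutual information over all controls and all their equilibria, and put

$$
\varepsilon:=N(\Gamma+\log 2N).
$$

By Theorem 4.1, $\mathbb E\,\varepsilon=O(N^4+N^3\log L+N\log\kappa)$.

*Proposition 5.1:* Under Assumption 2.1, the following hold almost surely.

1) For every equilibrium $\mathbf Q$ under any control $(n,r)$, there is $r'\in\Sigma^L$, with $r_k'\ge1$ whenever $r_k\ge1$, such that $\sum_k(U_k(\mathbf Q)-\beta_k(r'))^+\le L\varepsilon$.

2) For every $r\in\Sigma^L$, every equilibrium $\mathbf Q$ under any control $(n,r)$ satisfies $\sum_k(\beta_k(r)-U_k(\mathbf Q))^+\le L\varepsilon$.

3) $|V^*-\beta^*|\le L\varepsilon$. If $r$ attains $\beta^*$ and $n_k=\max\{r_k,1\}$, then an equilibrium exists, and every equilibrium has total mutual information at least $V^*-2L\varepsilon$.

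Moreover, under Rayleigh fading, if each link $k$ simply divides its power equally among $r_k$ fixed antennas, then $\mathbb E\,U_k\ge\beta_k(r)-O(N\log LN)$.

*Proof:* See Appendix II.

Thus, up to a gap that does not depend on the gains, the rate vectors supported by stream control are those of blind transmission. Part 3 also bears on the ambiguity that multiple equilibria cause in the negotiation of [1]. At the limits that attain $\beta^*$, all equilibria are nearly optimal among stream-controlled equilibria. If silencing is forbidden, as in [1], part 3 holds with both maxima restricted to $r_k\ge1$.

For the symmetric networks simulated in [1], $\beta^*$ has a closed form.

*Proposition 5.2:* If $N_t=N_r=N$, $\rho_k=\rho$ and $\eta_{k,l}=\eta$ for all $k\ne l$, then

$$
\beta^*=N\max\left\{\log(1+\rho),\ L\log\Big(1+\frac{\rho}{1+\eta}\Big)\right\}.
$$

*Proof:* See Appendix II.

In these networks, one of two policies is therefore within the gap of the best stream control: admit $N$ streams in total, or impose no limit at all. Next we compare stream control with centralized design.

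*Proposition 5.3:* Fix the bases, and let every gain be a fixed positive multiple of $P$. For Lebesgue-almost every $\mathbf H$, the following hold as $P\to\infty$.

1) $V^*=\min\{N_r,LN_t\}\log P+O(1)$.

2) The total mutual information is $O(1)$, uniformly over all equilibria in which more than $N_r$ links have $r_k\ge1$.

3) The centralized maximum of $\sum_kU_k$ is at least $\min\{L,N_t+N_r-1\}\log P-O(1)$.

*Proof:* See Appendix II. Part 3 is a known consequence of [14], included for comparison.

When $L\ge N_t+N_r-1$, the best equilibrium therefore retains asymptotically at most the fraction $N_r/(N_t+N_r-1)$ of the centralized optimum. This fraction is about one half for large square arrays, and it tends to zero as $N_t/N_r$ grows.

## VI. DECENTRALIZED RULES OTHER THAN BEST RESPONSE

In [1], link $k$ is assumed to know its whitened channel $\mathbf Y_k:=\mathbf R_k^{-1/2}\mathbf H_{k,k}$. We now show that a less selfish memoryless use of these measurements does not produce alignment either, even if the links pool them.

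A *rule* is a map $f$ that assigns a profile of covariance matrices, each of trace at most one, to the gains and to $(\mathbf Y_1,\dots,\mathbf Y_L)$. We require $f$ to be semialgebraic, which means that its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. Water-filling is such a rule. So is any variant that silences links, or lowers their powers, according to polynomial comparisons of their mode gains. A *steady state* is a profile $\mathbf Q$ that $f$ returns when given the whitened channels produced by $\mathbf Q$. Adding inertia to a rule does not change its steady states.

***Theorem 6.1:*** For every rule $f$ there is a constant $C_f$ such that, under Assumption 2.1 with fixed bases, and for all gains,

$$
\mathbb E\ \sup_{\mathbf Q}\ \max_k\big(U_k(\mathbf Q)-\bar U_k(\mathbf Q)\big)^+\le C_f+2N\log\kappa .
$$

The supremum is over the steady states, and is zero if there are none. If all gains equal $P\ge1$, then $\mathbb E\sup_{\mathbf Q}\sum_kU_k(\mathbf Q)\le N_r\log P+O(1)$, where the last term does not depend on $P$.

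*Proof:* See Appendix III.

The algorithms of [8], [11] lie outside this class, because their transmitters obtain information about the channels to unintended receivers.

## VII. CONCLUSIONS

Under Assumption 2.1, we have determined the rates at all equilibria of the MIMO interference game, in terms of the stream powers, to within a gap that does not depend on the signal and interference strengths. Up to this gap, the benefit of stream control comes from deciding how many streams each link sends, and that decision needs only the path losses. Stream control of this kind does not recover the gain of interference alignment. We have not determined the best dependence of the gap on $N$. We also leave open the case in which the heuristic of [1] computes its selection matrices on the exact channel.

## APPENDIX I
## PROOF OF THEOREM 4.1

### A. Tools

We use the following standard facts about semialgebraic sets and maps [20]. All dimensions are real.

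- Sets defined by first-order formulas in polynomial inequalities are semialgebraic. From a semialgebraic family of nonempty sets, one can choose a point semialgebraically.
- A semialgebraic map does not increase dimension. If its fibers have dimension at most $d$, its domain has dimension at most $d$ more than its image. The points whose fibers have dimension at least $d$ form a set whose dimension is at most that of the domain minus $d$.
- A semialgebraic subset of $\mathbb R^m$ of dimension less than $m$ has measure zero.
- In a semialgebraic family of sets, the number of connected components is bounded.
- A semialgebraic function of one real variable is eventually monotone.

We also use Milnor's bound [21]: the common zero set in $\mathbb R^m$ of any number of polynomials of degree at most $d$ has at most $d(2d-1)^{m-1}$ connected components. Since $2^{U_k}$ is a rational function, the equilibrium condition is semialgebraic, and all suprema below are measurable.

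A *singular triple* of a matrix $\mathbf X$ is a triple $(\sigma,\mathbf u,\mathbf w)$, with $\sigma\ge0$ and unit vectors $\mathbf u,\mathbf w$, such that $\mathbf{Xw}=\sigma\mathbf u$ and $\mathbf X^\dagger\mathbf u=\sigma\mathbf w$. Given such a triple, put

$$
\mathbf X^\circ:=\mathbf X-\sigma\mathbf{uw}^\dagger=(\mathbf I-\mathbf{uu}^\dagger)\mathbf X .
$$

*Lemma A.1:* The pairs $(\mathbf X^\circ,\mathbf{XX}^\dagger)$, over all $\mathbf X\in\mathbb C^{m\times q}$ and all singular triples of $\mathbf X$, form a semialgebraic set of dimension at most $2mq-1$.

*Proof:* We have $\mathbf X^\circ\mathbf w=0$ and $\mathbf u^\dagger\mathbf X^\circ=0$, and hence $\mathbf{XX}^\dagger=\mathbf X^\circ\mathbf X^{\circ\dagger}+\sigma^2\mathbf{uu}^\dagger$. So the pair is determined by $\mathbf{uu}^\dagger$, $\mathbf{ww}^\dagger$, $\sigma$, and a linear map from $\mathbf w^\perp$ to $\mathbf u^\perp$. These data have dimension

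$$
(2m-2)+(2q-2)+1+2(m-1)(q-1)=2mq-1. \qquad∎
$$

*Lemma A.2:* Let $\mathcal E\subset\mathbb R^m$ be semialgebraic of dimension at most $m-j$, where $1\le j\le m$. Suppose that its intersection with every axis-parallel affine subspace, including $\mathbb R^m$, has at most $B\ge1$ connected components. Let $\xi$ be a random vector whose coordinates are independent, with densities at most $\kappa$. Then, for every $\delta>0$,

$$
\Pr\{\|\xi-e\|_\infty\le\delta\text{ for some }e\in\mathcal E\}\le B\,6^m(3\kappa\delta)^j .
$$

*Proof:* We may assume $3\kappa\delta\le1$. Partition $\mathbb R^m$ into cubes by a grid of side $\delta$. A *grid plane* with direction set $J\subset\{1,\dots,m\}$ is obtained by fixing each coordinate $i\notin J$ at a grid value $z_i$. If $|J|<j$, the projection of $\mathcal E$ onto the coordinates outside $J$ has measure zero. We can therefore shift the grid so that no grid plane with $|J|<j$ meets $\mathcal E$.

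Call a closed face of a grid cube *marked* if it meets $\mathcal E$ but its relative boundary does not. The cube itself counts as a face. A marked face contains, in its relative interior, a whole component of the intersection of $\mathcal E$ with the grid plane that it spans. Hence each grid plane is spanned by at most $B$ marked faces.

Suppose $\|\xi-e\|_\infty\le\delta$ with $e\in\mathcal E$. Take a cube containing $e$, and among its faces that meet $\mathcal E$ take one of least dimension. This face is marked, and its direction set satisfies $|J|\ge j$. For $i\in J$, the coordinate $\xi_i$ lies in an interval of length $3\delta$ determined by the face. For $i\notin J$, we have $|\xi_i-z_i|\le2\delta$. Any real number is within $2\delta$ of at most five grid values. So the probability is at most

$$
\sum_{|J|\ge j}\ \sum_z B\,(3\kappa\delta)^{|J|}\prod_{i\notin J}\Pr\{|\xi_i-z_i|\le2\delta\}
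\le B(3\kappa\delta)^j\sum_J5^{m-|J|}=B\,6^m(3\kappa\delta)^j. \qquad∎
$$

In parts B–F we condition on the bases, and so treat them as fixed.

### B. Reduction to one number per link

Consider an equilibrium. Let $\nu_{k,1}\ge\dots\ge\nu_{k,N_r}\ge1$ be the eigenvalues of $\mathbf R_k$, and let $M_k:=1+\sum_{l=1}^L\|\mathbf H_{k,l}\|^2$. We have

$$
\mathbf R_k-\mathbf I=\sum_{l\ne k}\sum_{i\le s_l}\eta_{k,l}\lambda_{l,i}\,(\mathbf F_{k,l}\mathbf v_{l,i})(\mathbf F_{k,l}\mathbf v_{l,i})^\dagger. \tag{5}
$$

Deleting the $i-1$ terms with the largest coefficients is a change of rank at most $i-1$. It leaves a positive semidefinite matrix of trace at most $M_kp_{k,i}$. This gives the first of the bounds

$$
\nu_{k,i}\le M_k(1+p_{k,i}),\qquad a_{k,i}\le\frac{\rho_kM_k}{\nu_{k,N_r+1-i}}. \tag{6}
$$

The second holds because the $i$-th largest eigenvalue of $\mathbf R_k^{-1}$ is $1/\nu_{k,N_r+1-i}$ and $\|\mathbf F_{k,k}\|^2\le M_k$.

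Let $\delta_k$ be the largest $\delta\in[0,1]$ for which

$$
\nu_{k,i}-1\ge\delta^2p_{k,i}\quad\text{for all }i\le N_r, \tag{7}
$$

$$
a_{k,i}\ge\delta^2\rho_k/\nu_{k,N_r+1-i}\quad\text{for all }i\le s_k. \tag{8}
$$

Inequality (7) implies $\nu_{k,i}\ge\delta_k^2(1+p_{k,i})$. Together with (6) and (8), this gives $\delta_k^2/M_k\le a_{k,i}/\bar a_{k,i}\le M_k/\delta_k^2$. Thus

$$
D_k\le\log M_k+2\log(1/\delta_k). \tag{9}
$$

It remains to show that many $\delta_k$ are unlikely to be small at the same equilibrium.

### C. Ties have probability zero

Call an equilibrium *regular* if each $\mathbf A_k$ has $s_k$ distinct positive eigenvalues. We claim that, for almost every channel, all equilibria are regular.

Fix a control, and assume that each $\mathbf F_{k,k}$ has rank $s_k$. At an equilibrium, with the vectors of Proposition 3.1, we can write

$$
\mathbf R_k^{-1/2}\mathbf F_{k,k}=\sum_{i\le s_k}\sqrt{a_{k,i}/\rho_k}\ \boldsymbol\omega_{k,i}\mathbf v_{k,i}^\dagger ,
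$$

where the $\boldsymbol\omega_{k,i}$ are orthonormal. A common phase of $\boldsymbol\omega_{k,i}$ and $\mathbf v_{k,i}$ cancels in their product. So the possible tuples $(\boldsymbol\omega_{k,i}\mathbf v_{k,i}^\dagger)_{i\le s_k}$ form a set of dimension

$$
(2N_rs_k-s_k^2)+(2n_ks_k-s_k^2)-s_k=2N_rn_k-s_k .
$$

These tuples and the mode gains determine every $\mathbf S_k$. Together with the cross channels $\mathbf F_{k,l}$, $l\ne k$, they then determine every $\mathbf R_k$, and finally every $\mathbf F_{k,k}$. If two mode gains of some link are equal, the mode gains contribute at most $\sum_ks_k-1$ dimensions. The corresponding arrays $\mathbf F=\{\mathbf F_{k,l}\}$ therefore lie in a set of positive codimension. The map $\mathbf H\mapsto\mathbf F$ is linear and onto, so the claim follows.

At a regular equilibrium, we normalize each $\mathbf v_{k,i}$ so that its first nonzero entry is positive. Then $\mathbf v_{k,i}$ and $\lambda_{k,i}$ are semialgebraic functions of $\mathbf A_k$. We also fix a semialgebraic choice of a unitary matrix $\mathbf O_k$, as a function of $\mathbf R_k$, such that

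$$
\mathbf R_k=\mathbf O_k\mathbf N_k\mathbf O_k^\dagger,\qquad \mathbf N_k:=\operatorname{diag}\{\nu_{k,1},\dots,\nu_{k,N_r}\}.
$$

### D. Collapsing a channel

A *pattern of size $j$* consists of a control, a set $\mathcal K$ of $j$ links, and one label for each $k\in\mathcal K$. A label of type I is a set $\mathcal T_k$ of $q$ pairs $(l,i)$, where $l\ne k$, $i\le s_l$ and $1\le q\le N_r$. A label of type II is an integer $q$ with $1\le q\le N_r$.

Given a pattern, a channel, and a regular equilibrium under the pattern's control, we modify the channels into each receiver $k\in\mathcal K$ as follows. All modifications are computed from the original channel and equilibrium.

*Type I.* We require $\eta_{k,l}\lambda_{l,i}>0$ for all $(l,i)\in\mathcal T_k$. Let $\mathbf X_k$ be the $N_r\times q$ matrix with columns $\sqrt{\eta_{k,l}\lambda_{l,i}}\,\mathbf F_{k,l}\mathbf v_{l,i}$, for $(l,i)\in\mathcal T_k$. Choose a singular triple $(\sigma,\mathbf u,\mathbf w)$ of $\mathbf X_k$. For $l\ne k$, put

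$$
\mathbf F^\circ_{k,l}:=\mathbf F_{k,l}-\mathbf{uu}^\dagger\mathbf F_{k,l}\mathbf P_{k,l},\qquad
\mathbf P_{k,l}:=\sum_{i:\,(l,i)\in\mathcal T_k}\mathbf v_{l,i}\mathbf v_{l,i}^\dagger. \tag{10}
$$

*Type II.* We require that $q=N_r$ or $\nu_{k,N_r-q}>\nu_{k,N_r-q+1}$. Let $\boldsymbol\Pi_k$ be the projector onto the span of the last $q$ columns of $\mathbf O_k$. Split off the last $q$ rows of the whitened channel by writing

$$
\mathbf N_k^{-1/2}\mathbf O_k^\dagger\mathbf F_{k,k}=\begin{bmatrix}\mathbf Z_k\\ \mathbf X_k^\dagger\end{bmatrix},\qquad \mathbf X_k\in\mathbb C^{n_k\times q}.
$$

Choose a singular triple $(\sigma,\mathbf u,\mathbf w)$ of $\mathbf X_k$, and put

$$
\mathbf F^\circ_{k,k}:=\mathbf F_{k,k}-\boldsymbol\Pi_k\mathbf F_{k,k}\mathbf{uu}^\dagger
=\mathbf O_k\mathbf N_k^{1/2}\begin{bmatrix}\mathbf Z_k\\ \mathbf X_k^{\circ\dagger}\end{bmatrix}. \tag{11}
$$

All other blocks of $\mathbf F$ are unchanged. The *collapsed channel* is

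$$
\mathbf H^\circ_{k,l}:=\mathbf H_{k,l}+(\mathbf F^\circ_{k,l}-\mathbf F_{k,l})\mathbf W_l^\dagger .
$$

Let $\mathcal E$ be the set of all collapsed channels for the given pattern. It is taken over all channels, all regular equilibria that meet the requirements, and all singular triples. It is a deterministic semialgebraic set.

A different choice of the phases of the $\mathbf v_{l,i}$, or of $\mathbf O_k$, multiplies $\mathbf X_k$ on the right by a unitary matrix. For type II, this uses the required eigenvalue gap. Such a change leaves $\mathbf P_{k,l}$, $\boldsymbol\Pi_k$ and the possible vectors $\mathbf u$ as they were, so it gives the same set $\mathcal E$.

*Lemma A.3:* Let $0<\delta\le1$. Suppose that $\mathbf H$ has a regular equilibrium at which $\delta_k<\delta$ for $j$ links. Then, for some pattern of size $j$, it has a collapse $\mathbf H^\circ$ that differs from $\mathbf H$ by at most $\delta$ in every entry.

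*Proof:* Let $\mathcal K$ consist of these links. For each $k\in\mathcal K$, either (7) or (8) fails at $\delta$.

Suppose that $\nu_{k,q}-1<\delta^2p_{k,q}$ for some $q$. Then $p_{k,q}>0$. Let $\mathcal T_k$ index the $q$ largest coefficients in (5), and take a triple for the smallest singular value $\sigma$ of $\mathbf X_k$. Since $\mathbf X_k\mathbf X_k^\dagger\preceq\mathbf R_k-\mathbf I$, we have $\sigma^2\le\nu_{k,q}-1$. The total squared norm of the change (10) is

$$
\sum_{(l,i)\in\mathcal T_k}|\mathbf u^\dagger\mathbf F_{k,l}\mathbf v_{l,i}|^2\le\frac{\|\mathbf u^\dagger\mathbf X_k\|^2}{p_{k,q}}=\frac{\sigma^2}{p_{k,q}}<\delta^2 .
$$

Suppose instead that $a_{k,i}<\delta^2\rho_k/\nu$ for some $i\le s_k$, where $\nu:=\nu_{k,N_r+1-i}$. Let $q\ge i$ be the number of eigenvalues of $\mathbf R_k$ that are at most $\nu$. This $q$ meets the requirement for type II. As $i\le\min\{n_k,q\}$, we can take a triple for the $i$-th largest singular value $\sigma$ of $\mathbf X_k$. Since $\rho_k\mathbf X_k\mathbf X_k^\dagger\preceq\mathbf A_k$, we have $\sigma^2\le a_{k,i}/\rho_k$. The squared norm of the change (11) is

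$$
\|\boldsymbol\Pi_k\mathbf F_{k,k}\mathbf u\|^2\le\nu\,\|\mathbf X_k^\dagger\mathbf u\|^2=\nu\sigma^2<\delta^2 .
$$

Multiplication on the right by $\mathbf W_l^\dagger$ preserves these norms. ∎

### E. The collapsed channels form a thin set

*Lemma A.4:* For a pattern of size $j$, the set $\mathcal E$ has codimension at least $j$.

*Proof:* The matrices $\mathbf H_{k,l}(\mathbf I-\mathbf W_l\mathbf W_l^\dagger)$ play no part in the game or in the collapse. So it suffices to show that the possible arrays $\mathbf F^\circ$ have codimension at least $j$. Let $j_1$ and $j_2$ be the numbers of labels of types I and II. To each collapse we attach two groups of data.

The *direct data* of a link with a label of type II are $(\mathbf Z_k,\mathbf X_k^\circ,\mathbf X_k\mathbf X_k^\dagger)$. For every other link, they are $\mathbf Y_k:=\mathbf R_k^{-1/2}\mathbf F_{k,k}$. By Lemma A.1, the direct data of all links range over a set of dimension at most

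$$
\sum_k2N_rn_k-j_2 .
$$

They determine every $\mathbf A_k$, which equals $\rho_k(\mathbf Z_k^\dagger\mathbf Z_k+\mathbf X_k\mathbf X_k^\dagger)$ in the first case and $\rho_k\mathbf Y_k^\dagger\mathbf Y_k$ in the second. By regularity, they therefore determine all $\lambda_{l,i}$, $\mathbf v_{l,i}$, $\mathbf S_l$ and $\mathbf P_{k,l}$.

The *cross data* of a link with a label of type I are the pair $(\mathbf X_k^\circ,\mathbf X_k\mathbf X_k^\dagger)$ and the matrices $\mathbf G_{k,l}:=\mathbf F_{k,l}(\mathbf I-\mathbf P_{k,l})$, $l\ne k$. For every other link, they are the matrices $\mathbf F_{k,l}$, $l\ne k$. Fix the direct data. For a label of type I, the matrices $\mathbf G_{k,l}$ then lie in a linear space of dimension $2N_r(\sum_{l\ne k}n_l-q)$, and Lemma A.1 allows at most $2N_rq-1$ further dimensions. So the cross data of all links range over a set of dimension at most

$$
\sum_k\sum_{l\ne k}2N_rn_l-j_1 .
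$$

Together, the two groups of data have dimension at most $\sum_{k,l}2N_rn_l-j$.

These data determine $\mathbf F^\circ$ semialgebraically, as follows. For a label of type I,

$$
\mathbf R_k=\mathbf I+\mathbf X_k\mathbf X_k^\dagger+\sum_{l\ne k}\eta_{k,l}\mathbf G_{k,l}\mathbf S_l\mathbf G_{k,l}^\dagger,\qquad
\mathbf F_{k,l}^\circ=\mathbf G_{k,l}+\sum_{i:\,(l,i)\in\mathcal T_k}\frac{\mathbf x^\circ_{l,i}\mathbf v_{l,i}^\dagger}{\sqrt{\eta_{k,l}\lambda_{l,i}}},
$$

where $\mathbf x^\circ_{l,i}$ is the column of $\mathbf X_k^\circ$ indexed by $(l,i)$. For every other link, the cross channels are part of the data and are unchanged, and (1) gives $\mathbf R_k$. Once $\mathbf R_k$ is known, $\mathbf F_{k,k}^\circ$ is given by (11) for a label of type II, and by $\mathbf R_k^{1/2}\mathbf Y_k$ otherwise. ∎

*Lemma A.5:* There is an absolute constant $C_0$ such that the intersection of $\mathcal E$ with any affine subspace of dimension at most $m$ has at most $2^{C_0(m+LN^2)}$ connected components.

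*Proof:* We exhibit the intersection as a projection of a real algebraic set. The point $\mathbf H^\circ$ in the subspace needs at most $m$ variables, and $\mathbf F^\circ$ is an affine function of them.

For each link, introduce variables for $\mathbf v_{k,i}$, $a_{k,i}$, $\lambda_{k,i}$, $\mu_k$, $\mathbf O_k$, $\mathbf N_k^{1/2}$, and the matrix $\tilde{\mathbf Y}_k=\mathbf N_k^{-1/2}\mathbf O_k^\dagger\mathbf F_{k,k}$. For each $k\in\mathcal K$, add the singular triple, a vector $\mathbf z$ of length at most $N$, and, for type I, the square roots that occur in $\mathbf X_k$. This makes $O(LN^2)$ real variables.

The original channel needs no further variables. For types I and II, respectively, we substitute

$$
\mathbf F_{k,l}=\mathbf F_{k,l}^\circ+\mathbf u\sum_{i:\,(l,i)\in\mathcal T_k}z_{l,i}\mathbf v_{l,i}^\dagger,\qquad
\mathbf F_{k,k}=\mathbf F_{k,k}^\circ+\mathbf{zu}^\dagger,
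$$

and impose $z_{l,i}=\mathbf u^\dagger\mathbf F_{k,l}\mathbf v_{l,i}$ or $\mathbf z=\boldsymbol\Pi_k\mathbf F_{k,k}\mathbf u$. These relations are equivalent to (10) and (11). All other blocks of $\mathbf F$ equal those of $\mathbf F^\circ$.

Next we impose orthonormality of the $\mathbf v_{k,i}$, unitarity of $\mathbf O_k$, the equations for the square roots and the singular triples, and

$$
\mathbf O_k\mathbf N_k\mathbf O_k^\dagger=\mathbf R_k,\qquad
\mathbf F_{k,k}=\mathbf O_k\mathbf N_k^{1/2}\tilde{\mathbf Y}_k,\qquad
\rho_k\tilde{\mathbf Y}_k^\dagger\tilde{\mathbf Y}_k=\sum_ia_{k,i}\mathbf v_{k,i}\mathbf v_{k,i}^\dagger,
$$

with $\mathbf R_k$ given by (5). For $i\le\min\{r_k,s_k\}$, condition (2) reads

$$
\lambda_{k,i}\ge0,\qquad 1+(\lambda_{k,i}-\mu_k)a_{k,i}\ge0,\qquad \lambda_{k,i}\big(1+(\lambda_{k,i}-\mu_k)a_{k,i}\big)=0 .
$$

The other powers are zero, and the powers sum to one if $r_k\ge1$.

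These conditions, with positivity, the orderings, regularity and the requirements of the labels, involve $O(LN)$ inequalities. Each becomes an equation with one extra variable: $x\ge0$ becomes $x=y^2$, and $x>0$ becomes $xy^2=1$. As noted in part D, the normalizations of $\mathbf v_{k,i}$ and $\mathbf O_k$ need not be imposed.

We obtain an algebraic set in $m+O(LN^2)$ variables, defined by equations whose degrees are bounded by an absolute constant. The gains and bases enter only as coefficients. Milnor's bound applies, and projection cannot increase the number of components. ∎

### F. The probability of many small $\delta_k$

Fix a pattern of size $j$. For each $k\in\mathcal K$, a collapse changes at most $N$ of the matrices $\mathbf H_{k,l}$, and the pattern specifies which ones. Call the real coordinates of these matrices *moving*. Their number $m$ satisfies $j\le m\le2jN^3$.

Condition on all other coordinates. By Lemma A.4, for almost every value of them, the corresponding slice of $\mathcal E$ has dimension at most $m-j$. Every collapse of $\mathbf H$ lies in this slice. By Lemmas A.2 and A.5, the probability that $\mathbf H$ has a collapse within $\delta$ of it in every entry is at most

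$$
2^{C_0(2jN^3+LN^2)}\,6^{2jN^3}(3\kappa\delta)^j .
$$

There are at most $(2N^2)^L$ controls, at most $2^L$ sets $\mathcal K$, and at most $2(LN)^N$ labels for each link. A union bound, with part C and Lemma A.3, gives an absolute constant $C_1$ such that, for $0<\delta\le1$,

$$
\Pr\{\text{some equilibrium under some control has }\delta_k<\delta\text{ for at least }j\text{ links}\}\le2^{C_1LN^2}(2^b\delta)^j, \tag{12}
$$

where $b:=C_1(N^3+N\log L)+\log\kappa$. This bound does not depend on the bases, so it also holds unconditionally.

### G. Conclusion of the proof

Let $\Delta_j$ be the supremum, over all controls and equilibria, of the $j$-th largest of the numbers $\log(1/\delta_k)$. By (12) and a union bound over $j$, with probability at least $1-2^{-t-1}$,

$$
\Delta_j\le b+\frac{C_1LN^2+\log(2L)+t}{j}\qquad\text{for all }j\le L .
$$

By Markov's inequality, with probability at least $1-2^{-t-1}$ we also have $\frac1L\sum_kM_k\le2^{t+1}(1+LN^2)$. Suppose both events occur. We use (9), the concavity of the logarithm, and $\sum_{j\le L}1/j\le\min\{L,\,2\log L\}$ to obtain

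$$
\begin{aligned}
\Gamma&\le\log\Big(\frac1L\sum_kM_k\Big)+\frac2L\sum_{j=1}^L\Delta_j\\
&\le 1+\log(1+LN^2)+2b+4C_1N^2\log L+2\log(2L)+3t .
\end{aligned}
$$

This proves the tail bound. Integrating over $t$ gives the bound on $\mathbb E\,\Gamma$. ∎

## APPENDIX II
## PROOFS OF PROPOSITIONS 5.1–5.3

*Proof of Proposition 5.1:* For part 1, let $r'_k$ be the number of indices $i$ with $\lambda_{k,i}\ge1/(2N)$. If $r_k\ge1$, then $\mu_k\ge\lambda_{k,1}\ge1/N$, and so $r_k'\ge1$. A stream with $0<\lambda_{k,i}<1/(2N)$ carries at most one bit, because (2) gives

$$
1+\lambda_{k,i}a_{k,i}=\frac{\mu_k}{\mu_k-\lambda_{k,i}}\le2 .
$$

By the definition of $r'$, we have $p_{k,i}\ge\pi_{k,i}(r')/(2N)$ for all $i$. Hence, for $i\le r_k'$,

$$
\lambda_{k,i}a_{k,i}\le 2^{D_k}\cdot2N\cdot\frac{\rho_k}{1+\pi_{k,N_r+1-i}(r')} .
$$

Therefore $U_k\le\beta_k(r')+N(D_k+\log2N)$. Summing over $k$ proves part 1.

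For part 2, each link $l$ sends at most $r_l$ streams, each of power at most one. So $p_{k,i}\le\pi_{k,i}(r)$. A link with $r_k\ge1$ could divide its power equally among its $r_k$ best modes. Hence

$$
U_k\ge\sum_{i\le r_k}\log(1+a_{k,i}/r_k)\ge\beta_k(r)-N(D_k+\log N).
$$

A silent link has $U_k=\beta_k(r)=0$. Part 3 follows from parts 1 and 2 and the existence of an equilibrium in the concave case.

For the last assertion, assume $r_k\ge1$ and let $\mathbf W_k$ select the $r_k$ antennas. Now $\mathbf R_k$ is independent of $\mathbf H_{k,k}$, and the argument for (6) gives $\nu_{k,i}\le M_k(1+\pi_{k,i}(r))$. The last $r_k$ rows of $\mathbf O_k^\dagger\mathbf F_{k,k}$ form a square matrix with independent $\mathcal{CN}(0,1)$ entries. Its smallest singular value $\sigma$ satisfies $\Pr\{\sigma^2\le x\}=1-e^{-r_kx}$ [22]. Since $a_{k,i}\ge\rho_k\sigma^2/\nu_{k,N_r+1-i}$ for $i\le r_k$,

$$
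U_k\ge\beta_k(r)-N\big(\log N+\log M_k+(\log\sigma^{-2})^+\big).
$$

The expression in parentheses has expectation $O(\log LN)$. ∎

The next two proofs use the number of streams that see no interference. For a vector $r$ of nonnegative integers, put

$$
c(r):=\sum_k\min\Big\{r_k,\ \Big(N_r-\sum_{l\ne k}r_l\Big)^+\Big\},\qquad d:=\sum_kr_k .
$$

If $d\le N_r$, then $c(r)=d$. If $d=N_r+e$ with $e>0$, then $c(r)=\sum_k(r_k-e)^+$, which is either zero or at most $d-e$. In all cases,

$$
c(r)\le N_r. \tag{13}
$$

*Proof of Proposition 5.2:* Put $x:=\log(1+\rho)$ and $y:=\log(1+\rho/(1+\eta))$, so that $y\le x$. Then

$$
\sum_k\beta_k(r)=dy+c(r)(x-y).
$$

Let $d=N+e$ with $e>0$. If exactly one of the terms $(r_k-e)^+$ is positive, then $c(r)\le N-e$. If at least two are positive, then $c(r)\le d-2e=N-e$. Thus $c(r)\le\min\{d,(2N-d)^+\}$ for every $r\in\Sigma^L$.

The resulting upper bound on the total is piecewise linear in $d$. Its values at $d=0,N,2N,LN$ are $0$, $Nx$, $2Ny$ and $LNy$. The value $Nx$ is attained by a single link with $N$ streams, and $LNy$ is attained by $r=(N,\dots,N)$. ∎

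*Proof of Proposition 5.3:* For almost every $\mathbf H$, the quantity $2^{L\Gamma}$ is a semialgebraic function of $P$. So $\Gamma$ has a limit in $[0,\infty]$ as $P\to\infty$. Apply Theorem 4.1 to Rayleigh fading, and apply Fatou's lemma along integer values of $P$. The limit has finite expectation, so $\Gamma=O(1)$ for almost every $\mathbf H$.

Since all gains are positive multiples of $P$, we have $\sum_k\beta_k(r)=c(r)\log P+O(1)$. By (13) and the case $d\le N_r$, the maximum of $c$ on $\Sigma^L$ is $\min\{N_r,LN_t\}$. Part 1 now follows from part 3 of Proposition 5.1. If $r'$ has more than $N_r$ nonzero entries, then $c(r')=0$. So part 2 follows from part 1 of that proposition.

For part 3, let $K:=\min\{L,N_t+N_r-1\}$. By the single-stream case of the feasibility theorem in [14], for almost every $\mathbf H$ there are unit vectors $\mathbf u_k,\mathbf v_k$, $k\le K$, such that $\mathbf u_k^\dagger\mathbf H_{k,l}\mathbf v_l=0$ for $l\ne k$ and $\mathbf u_k^\dagger\mathbf H_{k,k}\mathbf v_k\ne0$. Take $\mathbf Q_k=\mathbf v_k\mathbf v_k^\dagger$ for these links, and silence the others. Then $U_k\ge\log(1+\rho_k|\mathbf u_k^\dagger\mathbf H_{k,k}\mathbf v_k|^2)$ for $k\le K$. ∎

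## APPENDIX III
## PROOF OF THEOREM 6.1

Take $\mathbf W_k=\mathbf I$. Fix a semialgebraic choice of eigenvalues $\lambda_{l,i}$ and orthonormal eigenvectors $\mathbf v_{l,i}$, $i\le N_t$, for the matrices returned by $f$. For given gains, these are functions of $(\mathbf Y_1,\dots,\mathbf Y_L)$. At a steady state, (5) holds with $i$ running up to $N_t$, and (6) holds as before.

Let $\delta_k$ now be the largest $\delta\in[0,1]$ that satisfies (7) alone. Then $a_{k,i}\le M_k\bar a_{k,i}/\delta_k^2$. For positive semidefinite matrices with both spectra in decreasing order, Fiedler's inequality [23] gives $\det(\mathbf I+\mathbf A_k\mathbf Q_k)\le\prod_i(1+a_{k,i}\lambda_{k,i})$. Hence

$$
U_k\le\bar U_k+N\big(\log M_k+2\log(1/\delta_k)\big). \tag{14}
$$

Define collapses as in Appendix I, with a single label of type I, and with steady states in place of regular equilibria. The type I case of Lemma A.3 uses only (5), so it still applies. In Lemma A.4, the equilibrium property and regularity were used only to recover the $\lambda_{l,i}$ and $\mathbf v_{l,i}$ from the direct data. Here the direct data are $(\mathbf Y_1,\dots,\mathbf Y_L)$, and $f$ does this. So each set $\mathcal E$ has codimension at least one.

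The intersections of $\mathcal E$ with axis-parallel affine subspaces form finitely many semialgebraic families, indexed by the gains and by the position of the subspace. Their numbers of components are therefore bounded in terms of $f$ alone. Apply Lemma A.2 to all coordinates of $\mathbf H$ with $j=1$, and sum over the finitely many links and labels. This gives a constant $C_f'\ge1$ such that, for $0<\delta\le1$,

$$
\Pr\{\delta_k<\delta\text{ for some }k\text{ and some steady state}\}\le C_f'\kappa\delta .
$$

Hence $\mathbb E\sup_{\mathbf Q}\max_k\log(1/\delta_k)\le\log(C_f'\kappa)+2$. Also $\mathbb E\max_k\log M_k\le\log(L+L^2N^2)$. With (14), this proves the first assertion.

Now let all gains equal $P\ge1$. Each term of $\bar U_k$ satisfies

$$
\log\Big(1+\frac{P\lambda_{k,i}}{1+p_{k,N_r+1-i}}\Big)\le1+\frac1{\ln2}\int_1^P\mathbf 1\{p_{k,N_r+1-i}<\tau<P\lambda_{k,i}\}\,\frac{d\tau}{\tau}.
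$$

For fixed $\tau$, let $r_k(\tau)$ be the number of indices $i$ with $P\lambda_{k,i}>\tau$. The indicator can equal one only if $i\le r_k(\tau)$ and $i\le N_r-\sum_{l\ne k}r_l(\tau)$. By (13), at most $c(r(\tau))\le N_r$ pairs $(k,i)$ qualify. Thus $\sum_k\bar U_k\le N_r\log P+LN$ for every profile, and the second assertion follows from the first. ∎
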